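# Minimizing Risk Exposure when Risk Preferences are Ambiguous and Depend on Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delage and Li showed that the worst-case risk over all convex risk measures that agree with $K$ pairwise comparisons can be minimized by one linear program followed by one convex program. Their result needs translation invariance, which means that the attitude toward risk does not change with wealth. We assume only that a sure dollar raises the certainty equivalent by between $a$ and $b$ dollars, where $0\le a\le1\le b\le\infty$. Their model is $a=b=1$, and decreasing absolute risk aversion is $a=1$, $b=\infty$. We consider continuous, monotone, diversification-favoring preferences over payoffs with finitely many values, with or without law invariance; scale invariance is not imposed. For rational data and all $a,b$, we decide whether the comparisons are consistent and compute the worst-case certainty equivalent exactly in polynomial time. When payoffs are concave in the decision, $O(\log K)$ convex programs of the same order of size as theirs then give an optimal position. The case $b=\infty$ uses only linear programming. The case $a<b<\infty$ uses the recent polynomial-time algorithm for fixed points in the maximum norm. For consistent comparisons, increasing relative risk aversion can be added at the price of a tolerance $\varepsilon$ in the comparisons, in time polynomial in the input length and $\log(1/\varepsilon)$.

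## 1 Introduction

An adviser rarely knows which risk measure describes a client. What is usually available is a few principles that the client accepts, together with the answers to a questionnaire. Delage and Li (2015) proposed to minimize the largest risk compatible with this information, and proved that the problem is tractable for convex, coherent and law-invariant risk measures. All of their models assume translation invariance, and they note that this may confine them to situations where absolute risk aversion is roughly constant. Since Pratt (1964) and Arrow (1971), however, the usual assumption about individuals has been that absolute risk aversion decreases with wealth. A client who values a gamble slightly more after becoming richer is consistent with no convex risk measure.

Much of the later work retains translation invariance. Examples are the spectral model of Wang and Xu (2020) and the shortfall models of Delage et al. (2022) and Zhang et al. (2026). Wealth effects are allowed in Armbruster and Delage (2015) and in the dominance tests of Post et al. (2015), but within expected utility theory. Li (2021) drops translation invariance while requiring the risk function itself to be convex.

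The closest work is that of Haskell et al. (2018) and Wu et al. (2022), who study monotone, quasi-concave, Lipschitz choice functions, also for several attributes. Wu et al. compute the worst case by sorting the elicited payoffs with a sequence of linear programs. A Lipschitz condition, however, bounds the effect of extra cash only from above. It does not express that a gamble accepted today will still be accepted at a higher level of wealth. This leaves the following question:

> "Is preference robust risk minimization still tractable when the effect of wealth is only known to lie between two bounds?"

We answer it affirmatively for all bounds $0\le a\le1\le b\le\infty$, for payoffs with finitely many values and rational data, with or without law invariance (Theorem 3.1). The point $a=b=1$ is the setting of Propositions 3.3 and 3.12 of Delage and Li. The edge $a=0$ is close to the model of Wu et al., with a different normalization. To our knowledge, no polynomial-time algorithm was known for any pair with $0<a<b$. In the law-invariant case with $b<\infty$ and at most $\bar M$ values per payoff, our preliminary linear program also has only $O(\bar MK)$ variables and $O(K^2+\bar MK)$ constraints. That of Delage and Li has $O(\bar MK^2)$ and $O(\bar M^2K^2)$.

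The difficulty is that each elicited payoff now constrains both better and worse payoffs, at different rates, and their ranking is unknown. For $b=\infty$ we resolve this by ranking the payoffs from the worst upward. For $0<a<b<\infty$ the problem contains the simple stochastic games of Condon (1992), which were not known to be solvable in polynomial time before 2026. For finite $b$ we use the fixed-point algorithm behind that advance, due to OpenAI and presented by Fearnley (2026). Our contribution there is the reduction and the recovery of an exact solution.

Section 2 describes the model and gives a formula for the worst case. Section 3 contains the algorithms, Section 4 an illustration, and Section 5 concludes.

**Remark 1.1.** The fixed-point result, stated below as Theorem 3.4, comes from recent preprints and is used as a black box. Section 2 and Theorem 3.1 for $b=\infty$, which includes decreasing absolute risk aversion, do not depend on it.

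## 2 Preference Robust Risk Minimization with Wealth Effects

We treat two settings together. In the *state-dependent* setting, a payoff is a vector in $\mathbb R^M$. In the *law-invariant* setting, it is a random variable with finitely many values on an atomless probability space, and only its distribution matters to the decision maker.

Preferences are described by the certainty equivalent $c(Z)$, so that the risk is $\rho(Z)=-c(Z)$. Fix $0\le a\le1\le b\le\infty$. Let $\mathcal C$ be the set of functions $c$, law invariant in the second setting, with the following properties:

1. (Normalization and continuity) $c(t)=t$ for sure amounts $t$, and $c$ is continuous in the maximum norm.
2. (Monotonicity) $Z\ge Y$ implies $c(Z)\ge c(Y)$.
3. (Diversification) $c(\theta Y+(1-\theta)Z)\ge\min\{c(Y),c(Z)\}$ for $\theta\in[0,1]$.
4. (Bounded wealth effects) $as\le c(Z+s)-c(Z)\le bs$ for $s>0$.

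Hypothesis 4 can be put to a decision maker directly: if $Z$ is as good as the sure amount $t$, then $Z+s$ ranks between $t+as$ and $t+bs$. The pair $(1,1)$ gives convex risk measures, and $(0,\infty)$ imposes nothing. The pair $(0,1)$ gives the cash-subadditive measures of Cerreia-Vioglio et al. (2011). The pair $(1,\infty)$ says that risk premia do not grow with wealth, which is decreasing absolute risk aversion; see Cerreia-Vioglio et al. (2022) for its counterpart under ambiguity.

The questionnaire involves payoffs $X_1,\dots,X_J$ and a set $\mathcal E$ of $K$ ordered pairs of indices, with $J\le2K$. Let
$$\mathcal C(\mathcal E):=\{c\in\mathcal C\mid c(X_j)\ge c(X_i)\ \ \forall (j,i)\in\mathcal E\}.$$
Minimizing the worst-case risk means solving
$$\max_{x\in\mathcal X}\ \inf_{c\in\mathcal C(\mathcal E)}c(Z(x)).\tag{1}$$
We assume throughout that $\mathcal X$ is nonempty, convex and compact, and that $Z(x)$ consists of $M$ scenario payoffs, each continuous and concave in $x$. In the law-invariant setting the scenarios have a fixed positive probability vector $p$.

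We measure payoffs through *scores* $\phi_\alpha$, and give each payoff a finite index set $\mathcal T(Z)$. In the state-dependent setting, $\phi_\alpha(Z):=Z_\alpha$ for $\alpha\in\{1,\dots,M\}$, and $\mathcal T(Z)$ contains every index. In the law-invariant setting we use tail means, as in Kusuoka (2001):
$$\phi_\alpha(Z):=\frac1\alpha\int_0^\alpha q_Z(s)\,ds,\qquad\alpha\in(0,1].$$
Here $q_Z$ is the quantile function, and $\mathcal T(Z)$ is the set of positive values of the distribution function of $Z$.

Let $\Delta$ be the set of finitely supported probability vectors on the indices, and $\Delta(Z)$ the set of those supported on $\mathcal T(Z)$. For $y\in\Delta$, the function $\phi_y:=\sum_\alpha y_\alpha\phi_\alpha$ is monotone, concave and positively homogeneous, and $\phi_y(Z+t)=\phi_y(Z)+t$. The following standard facts are proved in Appendix A.

**Lemma 2.1.** *Fix a payoff $Z$.*

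*(a) For every $y\in\Delta$ there is $y'\in\Delta(Z)$ with $\phi_{y'}(Z)=\phi_y(Z)$ and $\phi_{y'}(Y)\ge\phi_y(Y)$ for all $Y$.*

*(b) For every $c\in\mathcal C$, some $y\in\Delta(Z)$ supports $c$ at $Z$, meaning that $c(Y)>c(Z)$ implies $\phi_y(Y)>\phi_y(Z)$.*

Put $g(s):=as$ for $s\ge0$ and $g(s):=bs$ for $s<0$, the latter being $-\infty$ if $b=\infty$. Hypothesis 4 says that $c(Z+s)\ge c(Z)+g(s)$ for all real $s$. For $v\in\mathbb R^J$, define
$$\Psi_v(Z,y):=\max\Big\{\phi_y(Z),\ \max_i\big[v_i+g\big(\phi_y(Z)-\phi_y(X_i)\big)\big]\Big\},\qquad c_v(Z):=\inf_{y\in\Delta}\Psi_v(Z,y).\tag{2}$$
By Lemma 2.1(a), the infimum may be restricted to $\Delta(Z)$. This construction is in the tradition of Afriat (1967) and of the kinked majorants of Wu et al. (2022).

**Lemma 2.2.** *(a) If $c\in\mathcal C$, $c(X_i)\ge v_i$ for all $i$, and $y$ supports $c$ at $Z$, then $\Psi_v(Z,y)\le c(Z)$.*

*(b) If $b<\infty$, then $c_v$ is continuous and satisfies hypotheses 2 to 4. Moreover, $c_v(t)\ge t$ and $c_v(X_i)\ge v_i$.*

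*Proof.* (a) Let $d_i=\phi_y(Z)-\phi_y(X_i)$. The sure amount $\phi_y(Z)$ and the payoffs $X_i+d_i$ have the same $\phi_y$ as $Z$. Hence $c(Z)\ge\phi_y(Z)$ and $c(Z)\ge c(X_i+d_i)\ge v_i+g(d_i)$.

(b) For fixed $y$, $\Psi_v(\cdot,y)$ is a function with slopes in $[a,b]$ applied to $\phi_y$. It is therefore $b$-Lipschitz and has all the stated properties, each of which survives the infimum. □

Write $c_v^{(n)}$ for $c_v$ with $b$ replaced by $\min\{b,n\}$. By part (b),
$$\min\{c^0,c_v^{(n)}\}\in\mathcal C\qquad\text{for all }c^0\in\mathcal C,\ n\ge1.\tag{3}$$

Call $v$ *achievable* if some $c\in\mathcal C$ has $c(X_i)\ge v_i$ for all $i$. Any vector below an achievable one is achievable. Appendix B proves the following test.

**Lemma 2.3.** *A vector $v$ is achievable if and only if, for each $t\in\{v_1,\dots,v_J\}$, there is $y\in\Delta(0)$ such that the numbers $d_i=t-\phi_y(X_i)$ satisfy*
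$$ad_i\le t-v_i\ \text{ if }v_i<t,\qquad d_i\le0\ \text{ if }v_i=t,\qquad bd_i\le t-v_i\ \text{ if }v_i>t.\tag{4}$$
*For $b=\infty$, the last inequality is read as $d_i<0$.*

Finally, let
$$V:=\big\{v\ \big|\ v_j\ge v_i\ \forall(j,i)\in\mathcal E,\ \ \forall j\ \exists y_j\in\Delta(X_j):\Psi_v(X_j,y_j)\le v_j\big\},\qquad\bar v_j:=\inf_{v\in V}v_j.$$

**Proposition 2.4.** *The set $\mathcal C(\mathcal E)$ is nonempty if and only if $V$ contains an achievable vector. In that case $\inf_{c\in\mathcal C(\mathcal E)}c(Z)=c_{\bar v}(Z)$ for every $Z$. If in addition $b<\infty$, then $\bar v\in V$.*

*Proof.* Let $c\in\mathcal C(\mathcal E)$. By Lemmas 2.1(b) and 2.2(a), the vector $(c(X_j))_j$ is an achievable member of $V$, and $c\ge c_{\bar v}$.

Conversely, let $v\in V$ be achieved by $c^0$. For large $n$ we have $c_v^{(n)}(X_j)=v_j$ for all $j$. Indeed, the vectors $y_j$ remain valid, because when $b=\infty$ the finitely many terms in which $g$ has a negative argument tend to $-\infty$. The function in (3) then takes the values $v_j$ and lies in $\mathcal C(\mathcal E)$. Since $c_v^{(n)}\downarrow c_v$ pointwise, the worst case is at most $c_v$.

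The set $V$ is bounded below, because $v_j\ge\min X_j$. It is closed under componentwise minima, because $\Psi_v$ is nondecreasing in $v$. Hence it contains achievable vectors arbitrarily close to $\bar v$. As $c_v(Z)$ is 1-Lipschitz in $v$, the worst case is at most $c_{\bar v}$. If $b<\infty$, then $V$ is closed, since $\Psi$ is continuous and each $\Delta(X_j)$ is compact. □

## 3 Optimizing the Worst-Case Certainty Equivalent

Assume that $a$, $b$ (if finite), and the values and probabilities of the $X_j$ are rational. Let $L$ be the bit length of these data and of $\mathcal E$, and let the integer $R\ge1$ be the least one that bounds all $|X_j|$.

**Theorem 3.1.** *In both settings, and for all $0\le a\le1\le b\le\infty$, the following hold.*

*(i) In time polynomial in $L$, one can decide whether $\mathcal C(\mathcal E)$ is nonempty and, if it is, compute $\bar v$ exactly.*

*(ii) Given $\bar v$, problem (1) is solved by at most $1+\lceil\log_2(J+1)\rceil$ convex programs. Each has the same order of size as program (5) of Delage and Li in the state-dependent setting, or their program (15) in the law-invariant setting.*

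*In particular, if $\mathcal X$ is a polytope, $Z(x)$ is affine and all data are rational, then (1) is solved exactly in polynomial time.*

Part (ii) is proved in Section 3.1 and part (i) in Sections 3.2 and 3.3.

### 3.1 The decision problem

Put $h(r):=r/a$ for $r>0$ and $h(r):=r/b$ for $r\le0$, where $r/0=\infty$ and $r/\infty=0$. Then $g(s)\ge r$ if and only if $s\ge h(r)$.

Let $X_0:=0$. Let $\mathcal P$ be the set of triples $(x,t,\theta)$, with $x\in\mathcal X$, $t\in\mathbb R$ and $\theta$ a probability vector on $\{0,\dots,J\}$, such that $\phi_\alpha(Z(x))-t\ge\sum_j\theta_j\phi_\alpha(X_j)$ for all $\alpha$. In the state-dependent setting this reads $Z(x)-t\ge\sum_j\theta_jX_j$. In the law-invariant setting, let $X_j$ have values $\vec X_j$ with probabilities $p^j$. Appendix A shows that the condition is then the transport system of Delage and Li:
$$Z(x)-t\ge\sum_jC_j\vec X_j,\qquad C_j\mathbf 1=\theta_j\mathbf 1,\qquad C_j^\top p=\theta_jp^j,\qquad C_j\ge0.\tag{5}$$

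**Proposition 3.2.** *For $x\in\mathcal X$, we have $c_v(Z(x))\ge u$ if and only if there are $t,\theta$ with*
$$(x,t,\theta)\in\mathcal P,\qquad t\ge\theta_0u+\sum_{j\ge1}\theta_jh(u-v_j),\tag{6}$$
*where $\theta_j=0$ is imposed, and the term omitted, whenever $h(u-v_j)=\infty$.*

*Proof.* Write $Z=Z(x)$. By (2), $c_v(Z)\ge u$ means that
$$\phi_y(Z)\ge\min\Big\{u,\ \min_j\big[\phi_y(X_j)+h(u-v_j)\big]\Big\}\qquad\forall y\in\Delta(Z).$$
By the minimax theorem, this holds exactly when some $\theta$ satisfies
$$\phi_\alpha(Z)\ge\theta_0u+\sum_{j\ge1}\theta_j\big[\phi_\alpha(X_j)+h(u-v_j)\big]\qquad\forall\alpha\in\mathcal T(Z).$$
Lemma 2.1(a) extends these inequalities to all $\alpha$. □

*Proof of Theorem 3.1(ii).* The function $c_{\bar v}$ is upper semicontinuous, because $g$ is. So the optimal value $u^*$ is attained, and (6) with $v=\bar v$ is feasible exactly for $u\le u^*$. Following Wu et al. (2022), use binary search to find the largest feasible entry $u_-$ of $\bar v$ and the smallest infeasible entry $u_+$. Set $u_-=-\infty$ or $u_+=\infty$ if there is none.

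For real $u\in(u_-,u_+]$, the inequality in (6) reads $t\ge A(\theta)u-B(\theta)$, for fixed linear forms $A\ge0$ and $B$ and a fixed set of coordinates $\theta_j$ forced to zero. The case $A(\theta)=0$ arises only when $u_+<\infty$. Such a point satisfies the inequality for no $u$, since it fails at $u_+$. Every other point has $(t+B(\theta))/A(\theta)<u_+$. Hence $u^*$ is the larger of $u_-$ and the supremum of this ratio. If $u^*=u_-$, the feasibility test at $u_-$ supplied an optimal $x$. Otherwise the supremum is attained, and any maximizer is optimal.

By the transformation of Charnes and Cooper (1962), maximizing the ratio amounts to maximizing $t+B(\theta)$ subject to $A(\theta)=1$, over the cone generated by $\mathcal P$ with the same coordinates forced to zero. To describe this cone, put $\lambda=\sum_j\theta_j>0$, and replace $\mathcal X$ by $\lambda\mathcal X$ and $Z(x)$ by $\lambda Z(x/\lambda)$. This is a convex program, and a linear one when $\mathcal X$ is a polytope and $Z$ is affine. □

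### 3.2 The case of a lower bound only

Let $b=\infty$. The definition of $V$ now involves strict inequalities, so we compute the whole range $I_j$ of each coordinate. This range is a half-line $[r,\infty)$ or $(r,\infty)$. Such half-lines and the empty set are totally ordered by inclusion.

The algorithm keeps a set $U$ of unprocessed indices, initially all of them, and a half-line $I_i$ for each $i\notin U$. For $j\in T\subseteq U$, we define the set $\Lambda_j(T)$ of values available to $X_j$ if $T$ forms the next indifference class. If $(j,i)\in\mathcal E$ for some $i\in U\setminus T$, this set is empty. Otherwise it consists of all $u$ for which there are $y\in\Delta(X_j)$ and $w_i\in I_i$ $(i\notin U)$ such that, with $d_i=\phi_y(X_j)-\phi_y(X_i)$,
$$\begin{aligned}
&\phi_y(X_j)\le u,\\
&w_i\le u,\quad w_i+ad_i\le u&&(i\notin U),\\
&ad_i\le0&&(i\in T),\\
&d_i<0&&(i\in U\setminus T).
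\end{aligned}\tag{7}$$
Put $\Lambda(T):=\bigcap_{j\in T}\Lambda_j(T)$. Each round chooses a nonempty $T\subseteq U$ with the largest $\Lambda(T)$. If this set is empty, the algorithm reports inconsistency. Otherwise it sets $I_j:=\Lambda(T)$ for $j\in T$ and removes $T$ from $U$.

**Proposition 3.3.** *If the algorithm reports inconsistency, then $V=\emptyset$. Otherwise $V\subseteq\prod_jI_j$, and every $z\in\prod_jI_j$ dominates a member of $V$. The algorithm can be implemented with $O(J^3)$ linear programs of polynomial bit length.*

*Proof.* Fix $v\in V$. We show by induction that in each round the chosen half-line contains $v_j$ for every $j\in U$. Let $u=\min_{j\in U}v_j$, and let $T'$ be the set of minimizers. No comparison leads from $T'$ to $U\setminus T'$. For $j\in T'$, take $y=y_j$ from the definition of $V$ and $w_i=\min\{v_i,u\}$, which lies in $I_i$ by induction. The inequality $v_i+g(d_i)\le u$ gives $v_i+ad_i\le u$ when $v_i\le u$, and $d_i<0$ when $v_i>u$. So (7) holds for $T'$, and $u\in\Lambda(T')\subseteq\Lambda(T)$. This proves the first claim and the inclusion.

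Now let $z\in\prod_jI_j$, and treat the chosen classes from last to first. For a class $T$, let $u$ be the minimum of the $z_j$ with $j\in T$ and of all numbers $w_j$, $j\in T$, recorded so far. Then $u\in\Lambda(T)$. For each $j\in T$, set $v_j:=u$ and record a solution $(y,w)$ of (7). Clearly $v\le z$. For $j\in T$, the inequality $v_i+g(d_i)\le v_j$ holds in each of three cases:

- If $i$ was chosen before $T$, then $v_i\le w_i\le v_j$ and $g(d_i)\le ad_i$.
- If $i\in T$, then $v_i=v_j$ and $g(d_i)\le0$.
- If $i$ was chosen after $T$, then $g(d_i)=-\infty$.

A comparison $(j,i)$ occurs only in the first two cases, where $v_j\ge v_i$. Thus $v\in V$.

To find the best class, note that $\Lambda_j(T)$ grows with $T$, and use the greedy deletion rule of Matula and Beck (1983). Starting from $T=U$, repeatedly delete an index $j$ with the smallest $\Lambda_j(T)$. Let $T^*$ be optimal, and let $T$ be the last visited set that contains it. The index $j$ deleted from $T$ lies in $T^*$, so
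$$\Lambda(T)=\Lambda_j(T)\supseteq\Lambda_j(T^*)\supseteq\Lambda(T^*).$$
The best visited set is therefore optimal, and $O(J^3)$ sets $\Lambda_j(T)$ are evaluated in all.

Each evaluation takes three linear programs. Maximizing a common slack in the strict inequalities decides nonemptiness. Minimizing $u$ under the weak inequalities gives the endpoint. A second slack test decides whether the endpoint is included. Earlier endpoints appear only in right-hand sides. By Cramer's rule, each round therefore multiplies their common denominator by at most $2^{\operatorname{poly}(L)}$. All endpoints lie in $[-R,2JR]$, so their bit lengths stay polynomial. □

*Proof of Theorem 3.1(i) for $b=\infty$.* Suppose that the algorithm finishes. Then $\bar v_j=\inf I_j$. Let $S$ be the set of $j$ for which $I_j$ is open. By Propositions 2.4 and 3.3, $\mathcal C(\mathcal E)\ne\emptyset$ if and only if $\bar v+\varepsilon\mathbf 1_S$ is achievable for some $\varepsilon>0$. We may require $\varepsilon$ to be smaller than every positive gap between entries of $\bar v$. The ranking of the entries of $\bar v+\varepsilon\mathbf 1_S$ is then fixed. Condition (4) becomes one system of weak and strict linear inequalities in $\varepsilon$ and $J$ vectors $y$, which is decided in polynomial time. □

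### 3.3 The case of a finite upper bound

Let $b<\infty$, so that $g(s)=\min\{as,bs\}$. For $\kappa\in\{a,b\}^{J\times J}$, consider the linear program
$$\begin{aligned}
\min_{v,\ y_j\in\Delta(X_j)}\quad&\sum_jv_j\\
\text{subject to}\quad&v_j\ge v_i&&\forall(j,i)\in\mathcal E,\\
&v_j\ge\phi_{y_j}(X_j)&&\forall j,\\
&v_j\ge v_i+\kappa_{ji}\big(\phi_{y_j}(X_j)-\phi_{y_j}(X_i)\big)&&\forall i,j.
\end{aligned}\tag{8}$$
It has the size announced in the introduction. The set $V$ is the union over $\kappa$ of the sets of feasible $v$. Thus, if $\mathcal C(\mathcal E)\neq\emptyset$, then $\bar v$ is the unique optimal $v$ for some $\kappa$, and has polynomial bit length. When $a=b$ there is only one $\kappa$. Otherwise we find a correct one with the following result.

**Theorem 3.4** (OpenAI; see Fearnley 2026, Theorem 4.1, and for this form Lu et al. 2026, Lemma 4). *Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, and given by an oracle that evaluates it at dyadic points to any requested precision. A dyadic $z$ with $\|f(z)-z\|_\infty\le2^{-q}$ can be found in time polynomial in $d$ and $q$, with queries and answers of polynomial length.*

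An arbitrary fixed point would overstate the decision maker's tolerance for risk. We need a point that lies below all of them.

**Lemma 3.5.** *Let $F:\mathbb R^J\to[-R,\infty)^J$ be monotone and nonexpansive, and computable on $[-R,R]^J$ to any precision in polynomial time. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can find $w$ with the following property. If $F(v)\le v$ for some $v\in[-R,R]^J$, then $w\le v$ for every such $v$, and $F(w)\le w+\varepsilon\mathbf 1$.*

*Proof.* Choose a rational $\gamma\in(0,1)$ with $2\gamma(R+1)\le\varepsilon$. The map
$$G_j(v):=-R+(1-\gamma)\big(\min\{F_j(v),R\}+R\big)$$
is a monotone $(1-\gamma)$-contraction of $[-R,R]^J$. Let $z^*$ be its fixed point. Theorem 3.4 gives $z$ with $\|G(z)-z\|_\infty\le\gamma^2$, hence $\|z-z^*\|_\infty\le\gamma$. Put $w:=z-\gamma\mathbf 1$.

If $F(v)\le v$ with $v$ in the cube, then $G(v)\le v$, and so $w\le z^*=\lim_nG^n(v)\le v$. Also $F(z^*)\le F(v)\le R\mathbf 1$, so the fixed-point equation gives $F(z^*)\le z^*+2\gamma R\mathbf 1$. Therefore $F(w)\le F(z^*)\le w+2\gamma(R+1)\mathbf 1$. □

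*Proof of Theorem 3.1(i) for $b<\infty$.* Define
$$F_j(v):=\max\Big\{c_v(X_j),\ \max_{i:(j,i)\in\mathcal E}v_i\Big\}.\tag{9}$$
By (2), $F$ is monotone and nonexpansive, and $V=\{v\mid F(v)\le v\}$.

We first compute $c_v(X_j)$, together with a minimizing $y$. For each $k=0,\dots,J$, replace $g(s)$ in (2) by $as$ for the $k$ smallest $v_i$ and by $bs$ for the others. Minimizing over $\Delta(X_j)$ is then a linear program whose value is at least $c_v(X_j)$. Equality holds when the first group is $\{i\mid v_i\le c_v(X_j)\}$.

Apply Lemma 3.5 with $\varepsilon=2^{-q(L)-1}$, where the polynomial $q$ is specified below. Let $y_j$ attain $c_w(X_j)$. Put $\kappa_{ji}=a$ if $\phi_{y_j}(X_j)\ge\phi_{y_j}(X_i)$, and $\kappa_{ji}=b$ otherwise.

Suppose that $\mathcal C(\mathcal E)\ne\emptyset$. Then $\bar v\in V\cap[-R,R]^J$, so $w\le\bar v$, and $(w,y)$ violates the three families of constraints in (8) by at most $\varepsilon$. Consider the auxiliary program that minimizes $\tau\ge0$ subject to $v\le\bar v$, $y_j\in\Delta(X_j)$, and those constraints relaxed by $\tau$. Its data have polynomial bit length, uniformly in $\kappa$. Its value is therefore either zero or at least $2^{-q(L)}$, for a fixed polynomial $q$. The point $(w,y)$ shows that the value is at most $\varepsilon$, so it is zero. Thus (8) has a feasible $v\le\bar v$. This $v$ lies in $V$ and must equal $\bar v$, so solving (8) returns $\bar v$.

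On an arbitrary instance, run the same procedure and test the solution of (8) with Lemma 2.3. If $\mathcal C(\mathcal E)\neq\emptyset$, the solution is $\bar v$ and passes the test. Conversely, any solution that passes proves $\mathcal C(\mathcal E)\neq\emptyset$ by Proposition 2.4. □

The next result explains why a tool such as Theorem 3.4 appears. A *simple stochastic game* with rational stopping probability $\gamma\in(0,1)$ has two sinks, with values 0 and 1. Every other vertex $k$ has successors $k',k''$ and value $\nu_k=(1-\gamma)\operatorname{op}_k(\nu_{k'},\nu_{k''})$, where $\operatorname{op}_k$ is the maximum, the minimum or the average.

**Proposition 3.6.** *Fix $0<a\le1\le b<\infty$ with $a<b$, and assume law invariance. Given such a game with $n$ vertices and an integer $m\ge1$, the vertex-by-vertex substitution of Appendix C yields a consistent questionnaire and a rational $\eta>0$, both of polynomial bit length. The questionnaire has $O(nm)$ payoffs, each sure or with two equally likely values. Every vertex $k$ has a payoff $X_j$ with $|\bar v_j/\eta-\nu_k|\le(a/b)^m/\gamma$.*

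This is not an intractability statement. It shows that any exact method for these two-sided bounds also solves simple stochastic games.

### 3.4 The case of increasing relative risk aversion

Arrow (1971) paired decreasing absolute risk aversion with increasing relative risk aversion. When payoffs represent final wealth, we express the latter as follows:

5. $c(\lambda Z)\ge\lambda c(Z)$ for all $Z$ and all $\lambda\in[0,1]$.

For risk measures this is the star-shapedness of Castagnoli et al. (2022). Let $\mathcal C^*(\mathcal E,\varepsilon)$ be the set of $c\in\mathcal C$ that satisfy hypothesis 5 and $c(X_j)\ge c(X_i)-\varepsilon$ for all $(j,i)\in\mathcal E$. Define $c_v^*$ as in (2), with the inner maximum taken over all pairs $(\lambda X_i,\lambda v_i)$, $\lambda\in[0,1]$.

**Proposition 3.7.** *Let $0\le a\le1\le b\le\infty$, and suppose that $\mathcal C^*(\mathcal E,0)\ne\emptyset$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can find $w$ such that*
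$$\inf_{c\in\mathcal C^*(\mathcal E,\varepsilon)}c(Z)\ \le\ c_w^*(Z)\ \le\ \inf_{c\in\mathcal C^*(\mathcal E,0)}c(Z)\qquad\forall Z.$$
*For each $u$, the constraint $c^*_w(Z(x))\ge u$ is a system of the form (6) with at most $3J$ payoffs.*

*Proof.* The inner maximum is attained because $g$ is upper semicontinuous. Hence $c_v^*(Z)\ge u$ means that, for every $y$, $\phi_y(Z)$ is at least $u$ or at least one of the numbers $\lambda\phi_y(X_i)+h(u-\lambda v_i)$. This expression is convex and piecewise linear in $\lambda$, with its only breakpoint at $u/v_i$ (none if $v_i=0$). So only $\lambda\in\{0,1,u/v_i\}\cap[0,1]$ matters. Proposition 3.2 now gives the last claim, and $c_v^*(X_j)$ can be evaluated by bisection.

Define $F^*$ as in (9), using $c_v^*$. It is monotone, and it is nonexpansive because $\lambda\le1$. Let $w$ come from Lemma 3.5 with tolerance $\varepsilon/3$. If $c\in\mathcal C^*(\mathcal E,0)$ and $v=(c(X_j))_j$, then $c(\lambda X_i)\ge\lambda v_i$, so the proof of Lemma 2.2(a) gives $c\ge c^*_v$. Thus $F^*(v)\le v$, which implies $w\le v$ and $c\ge c_w^*$.

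For the other inequality, fix $c^0\in\mathcal C^*(\mathcal E,0)$ and put $c^n:=\min\{c^0,c_w^{*(n)}\}$. As in (3), $c^n\in\mathcal C$. Replacing $\lambda$ by $\mu\lambda$ shows that $c_w^{*(n)}(\mu Z)\ge\mu c_w^{*(n)}(Z)$ for $\mu\in[0,1]$, so $c^n$ satisfies hypothesis 5. A maximum over $[0,1]$ commutes with a decreasing limit of continuous functions, so $c^n\downarrow c^*_w$. For large $n$ we therefore have $w_j\le c^n(X_j)\le w_j+2\varepsilon/3$ for all $j$. Since $w_j\ge w_i-\varepsilon/3$ for $(j,i)\in\mathcal E$, it follows that $c^n\in\mathcal C^*(\mathcal E,\varepsilon)$. □

## 4 Numerical Illustration

Assume law invariance, and let $X$ pay 0 or 100 with equal probability. A client is indifferent between $X$ and 40, and between $X+1000$ and 1045. These answers fix $\bar v$. By Proposition 2.4 they are consistent exactly when $b\ge1.005$, so no convex risk measure fits them. For $0\le s\le1000$, the infimum in (2) is attained by putting all weight on $\alpha=1/2$, which gives
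$$c_{\bar v}(X+s)=\max\{s,\ 40+as,\ 1045-b(1000-s)\}.$$
Suppose the client must choose between $X+500$ and a sure 530.

| Assumption | $(a,b)$ | Worst-case value of $X+500$ | Choice |
|---|---|---|---|
| Translation invariance | $(1,1)$ | answers inconsistent | none |
| Upper bound only | $(0,1.1)$ | 500 | sure amount |
| Decreasing absolute risk aversion | $(1,\infty)$ | 540 | gamble |
| Two-sided bounds | $(1,1.005)$ | 542.5 | gamble |

In the second row, neither answer carries over to the client's present wealth, and the gamble is valued at its worst outcome. The lower bound $a=1$ makes the first answer usable and reverses the decision.

## 5 Conclusion

Translation invariance is not needed for the tractability of preference robust risk minimization. For payoffs with finitely many values, it can be replaced by any bounds $0\le a\le1\le b\le\infty$ on the effect of cash. The worst case remains exactly computable in polynomial time from rational data, and the decision problem keeps its size.

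Three limitations remain. We do not combine wealth effects with full scale invariance, so the coherent cases of Delage and Li are not extended. Under hypothesis 5 our result assumes consistency and is approximate. Finally, for $a<b<\infty$ the running time inherits the polynomial of Theorem 3.4, and we make no claim about its speed in practice.

## A Proof of Lemma 2.1 and of representation (5)

In the law-invariant setting we use Strassen's theorem (see Föllmer and Schied 2011, Section 2.4). It states that $\phi_\alpha(Z)\ge\phi_\alpha(Y)$ for all $\alpha$ if and only if the two distributions have a coupling with $E[Y\mid Z]\le Z$.

**Part (a).** Only the law-invariant setting needs proof. Write $\alpha=\mu\alpha'+(1-\mu)\alpha''$, where $\alpha'<\alpha\le\alpha''$ and $\alpha',\alpha''$ are consecutive points of $\{0\}\cup\mathcal T(Z)$. Move the mass $y_\alpha$ to $\alpha'$ and $\alpha''$ in the proportions $\mu\alpha'/\alpha$ and $(1-\mu)\alpha''/\alpha$. These sum to one, and no mass goes to 0. The function $\alpha\mapsto\alpha\phi_\alpha(Y)$ is convex, and for $Y=Z$ it is affine on $[\alpha',\alpha'']$. The claim follows.

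**Part (b).** We need two facts, both immediate in the state-dependent setting.

First, for any $Y,Y'$ and $\theta\in[0,1]$, some $Y''$ has scores $\theta\phi_\alpha(Y)+(1-\theta)\phi_\alpha(Y')$ and satisfies $c(Y'')\ge\min\{c(Y),c(Y')\}$. Take $Y''=\theta q_Y(\xi)+(1-\theta)q_{Y'}(\xi)$ with $\xi$ uniform on $(0,1)$.

Second, if $\phi_\alpha(Z)\ge\phi_\alpha(Y)$ on $\mathcal T(Z)$, then $c(Z)\ge c(Y)$. By part (a), the inequality holds for all $\alpha$. Let $q(z,\cdot)$ be the conditional quantile function of $Y$ given $Z=z$ in Strassen's coupling, and let $\xi$ be uniform and independent of $Z$. Each $Y_k:=q(Z,(\xi+k/n)\bmod1)$ has the distribution of $Y$. Since $q(z,\cdot)$ is monotone, the average of $Y_1,\dots,Y_n$ is at most $Z+D/n$, where $D=\max Y-\min Y$. Thus $c(Z+D/n)\ge c(Y)$, and continuity gives the claim.

Let $O$ be the set of $w\in\mathbb R^{\mathcal T(Z)}$ that strictly exceed, in every coordinate, the scores of some $Y$ with $c(Y)>c(Z)$. This set is nonempty, open and upward closed. By the two facts, it is convex and excludes the score vector of $Z$. Separation gives $y\in\Delta(Z)$ with $y^\top w>\phi_y(Z)$ on $O$. If $c(Y)>c(Z)$, then $c(Y-\eta)>c(Z)$ for small $\eta>0$, so the score vector of $Y$ lies in $O$. □

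**Representation (5).** Suppose that $(x,t,\theta)\in\mathcal P$. Then $Z(x)-t$ has scores at least those of $Y=\sum_j\theta_jq_{X_j}(\xi)$. Couple $Y$ with the scenario by Strassen's theorem, and draw the vector $(q_{X_j}(\xi))_j$ from its conditional distribution given $Y$. Let each row of $C_j$ be $\theta_j$ times the conditional distribution of the $j$th component in that scenario. Then (5) holds.

Conversely, suppose that (5) holds. For $\theta_j>0$, the payoff $C_j\vec X_j/\theta_j$ is a conditional expectation of a copy of $X_j$, so its scores are at least those of $X_j$. Concavity and monotonicity of $\phi_\alpha$ give $(x,t,\theta)\in\mathcal P$. □

## B Proof of Lemma 2.3

Let $c$ achieve $v$, and fix $t$. Let $y\in\Delta(0)$ be a limit point of vectors that support $c$ at $t-1/n$. Then $c(Y)\ge t$ implies $\phi_y(Y)\ge t$, which gives the middle condition in (4). Applying this implication to $Y-\eta$ for small $\eta>0$ shows that $y$ supports $c$ at $t$. Lemma 2.2(a) gives $v_i+g(d_i)\le t$, which implies the other two conditions.

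For the converse, we may assume $b<\infty$, since (4) with $b=\infty$ implies (4) with a large finite $b$. At each $t\in\{v_1,\dots,v_J\}$, some $y$ satisfies
$$a\big(t-\phi_y(X_i)\big)\le t-v_i\ \ (v_i\le t),\qquad b\big(t-\phi_y(X_i)\big)\le t-v_i\ \ (v_i\ge t).$$
These inequalities are linear in $(t,y)$, so interpolation gives a solution for every $t$ between two consecutive entries of $v$. Above the largest entry the same $y$ continues to work because $a\le1$. Below the smallest entry it does so because $b\ge1$. As $g(s)=\min\{as,bs\}$, we obtain $c_v(t)\le t$ for all $t$. By Lemma 2.2(b), $c_v$ lies in $\mathcal C$ and achieves $v$. □

## C Proof of Proposition 3.6

Let $\beta=b/a>1$. A *gate* with parameter $\theta\in(0,1)$, inputs $z',z''$ and output $z$ is the inequality
$$\theta h(z-z')+(1-\theta)h(z-z'')\ge0.$$
It says that $z\ge e_\theta(z',z'')$. Here $e_\theta$ is the weighted mean obtained from the weights $\theta,1-\theta$ by multiplying the weight of the smaller input by $\beta$ and normalizing.

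**From the game to gates.** A maximum is represented by $z\ge z'$ and $z\ge z''$. A weighted average $\pi z'+(1-\pi)z''$ equals $\max\{e_{\theta_-},e_{\theta_+}\}$, where $\theta_\pm/(1-\theta_\pm)=\beta^{\pm1}\pi/(1-\pi)$, so two gates represent it. Multiplication by $1-\gamma$ is a weighted average with the sink 0.

For a minimum, use a chain with $z_0=z'$, $z_{2m}=z''$ and $z_l\ge e_{1/2}(z_{l-1},z_{l+1})$ for $0<l<2m$, and take $z_m$ as the output. A smallest entry in the interior forces both neighbors to equal it, so $z_m\ge\min\{z',z''\}$. If $z'\le z''$, the choice
$$z_l=z'+(z''-z')\frac{\beta^l-1}{\beta^{2m}-1}$$
satisfies the chain and has $z_m=z'+(z''-z')/(\beta^m+1)$. The case $z'\geq z''$ is symmetric.

Require also that each sink variable be at least its value. Every solution of this system satisfies $z_k\ge(1-\gamma)\operatorname{op}_k(z_{k'},z_{k''})$, hence $z_k\ge\nu_k$. On the other hand, replace each minimum in the game by $\min+(\max-\min)/(\beta^m+1)$. The resulting contraction has a fixed point within $\beta^{-m}/\gamma$ of $\nu$. This fixed point extends to a solution $\tilde z$ of the system with entries in $[0,1]$.

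**From gates to payoffs.** Number the gates $1,\dots,N$, and let $\theta_{\min}$ be the least of all their weights $\theta$ and $1-\theta$. Put
$$\delta=\frac1{N+1},\qquad\ell_k(s)=k\delta s-\frac{(k\delta)^2}2,\qquad\eta=\frac{a\theta_{\min}\delta^3}{32}.$$
Gate $k$ receives three payoffs, each paying $\ell_k(s)\pm s$ with equal probability. We take $s=k\delta-(1-\theta)\delta/4$ for $z'$, $s=k\delta+\theta\delta/4$ for $z''$, and $s=k\delta$ for $z$. The sure amounts $0$ and $\eta$ represent the sinks. Payoffs that represent the same variable are declared indifferent, and each inequality $z\ge z'$ becomes a comparison.

Let $v\in V$. For the vector $y_j$, the differences $d_i=\phi_{y_j}(X_j)-\phi_{y_j}(X_i)$ satisfy $d_i\le h(v_j-v_i)$. If $j$ is an output with inputs $i',i''$, then $\theta d_{i'}+(1-\theta)d_{i''}=0$, so the gate inequality holds. Thus $v/\eta$ solves the system.

It remains to show that $v=\eta\tilde z$ is an achievable member of $V$. Let $X_i$ pay $\mu_i\pm s_i$. If $i$ belongs to gate $k$, and $l\in\{0,\dots,N\}$ differs from $k$, then
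$$\mu_i-\ell_l(s_i)=\tfrac12\big[(s_i-l\delta)^2-(s_i-k\delta)^2\big]\ge\delta^2/4.$$
The bound $\mu_i-\ell_l(s_i)\ge\delta^2/4$ also holds for the two sure amounts when $l\ge1$. Taking $l=0$ shows that $\mu_i\ge v_i$ for the gate payoffs, and equality holds for the sure amounts. So the expectation achieves $v$, and the two sure amounts satisfy their conditions in $V$.

For $j$ in gate $l$, put weight $l\delta+\tau$ on $\alpha=1/2$ and the rest on $\alpha=1$, where $|\tau|\le\delta^2/8$. Then
$$d_i=\ell_l(s_i)-\mu_i+\tau(s_i-s_j).$$
For $i$ outside the gate, $d_i\le-\delta^2/8\le-\eta\le h(v_j-v_i)$. Taking $X_i=0$ also gives $\phi_y(X_j)\le v_j$. Inside the gate, $d_i=\tau(s_i-s_j)$, and there are two cases:

- If $j$ is an input, take $|\tau|=\delta^2/8$ with the sign that makes both other $d_i$ negative. They are then at most $-\eta$.
- If $j$ is the output, take $\tau=4h(v_j-v_{i''})/(\theta\delta)$, which satisfies $|\tau|\le\delta^2/8$. Then $d_{i''}=h(v_j-v_{i''})$, and the gate inequality gives $d_{i'}\le h(v_j-v_{i'})$.

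Hence $v\in V$, the questionnaire is consistent, and $\nu_k\le\bar v_j/\eta\le\tilde z_k$ whenever $X_j$ represents vertex $k$. □
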